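# When Are the Makarov Bounds Achieved?

Claude

*Autonomous unpublished manuscript*

### *A short proof, with application to individual treatment effects*

**Abstract.** Makarov's bounds are the best possible bounds on the distribution function of $X+Y$ when only the marginal distributions of $X$ and $Y$ are known. Zhang and Richardson (2024) studied when some joint distribution achieves them. We give a short, self-contained proof of their main theorem for arbitrary marginals, including its classical parts, by examining the cases of equality in two elementary inequalities.

The proof gives an exact criterion. The lower bound on $P(X+Y\le z)$ is achieved if and only if the maximizers in Makarov's formula carry no non-atomic mass of $X$. This corrects an interval criterion of Zhang and Richardson, one direction of which fails even for marginals with bounded densities.

## 1 Introduction

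Kolmogorov asked how small and how large the distribution function of $X+Y$ can be at a point $z$, given the distributions of $X$ and $Y$. Makarov (1982) and Rüschendorf (1982) found the answer, and Frank, Nelsen and Schweizer (1987) derived it using copulas. Fan and Park (2010) applied the corresponding bounds for a difference to individual treatment effects.

A bound that cannot be improved may still be attained by no joint distribution. Zhang and Richardson (2024), henceforth ZR, studied this distinction and collected their conclusions in a main theorem with two halves, their Theorems 23 and 24. For the lower bound on $P(X+Y\le z)$, their results say the following.

- The bound is always best possible.
- It is achieved at every $z$ where it jumps.
- It is achieved at every $z$ if one of the marginals is discrete.
- If it is achieved at all, then one particular copula achieves it.

Their proofs import the attainment theorem of Frank et al. and a right-continuity result of Firpo and Ridder (2019). They then treat these statements separately. The longest argument tracks the mass of a hypothetical optimal copula through a system of rectangles and triangles.

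Here all four statements, and the theorem of Frank et al., are deduced from inequalities (1) and (3) below. Apart from basic properties of quantile functions, the only tool is that a countable union of null events is null.

The proof also removes a gap. Several of ZR's arguments assume that a subset of a segment with positive measure contains a segment. Their main theorem is true nonetheless. However, the "only if" direction of their characterization of non-achievability (their Theorem 21) is false as stated. We give a counterexample and the correct criterion.

Section 2 recalls the bounds. Section 3 discusses earlier work and contains the main proof (Section 3.2), followed by the upper bounds and the interval criterion. Section 4 treats differences and treatment effects. Appendix A matches ZR's statements with ours.

## 2 Bounds on the sum

Let $F$ and $G$ be right-continuous distribution functions. A *coupling* is a pair $(X,Y)$ with these marginals. Infima and suprema of probabilities are taken over all couplings. The Makarov bounds are the non-decreasing functions
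$$
\tau(z)=\sup_x\{F(x)+G(z-x)-1\},\qquad \rho(z)=\inf_x\{F(x)+G(z-x)\}.
$$
Since $F(x)+G(z-x)\to1$ as $x\to\infty$, both take values in $[0,1]$. The customary truncations at $0$ and $1$ are therefore redundant.

For every coupling and every $x$, inclusion–exclusion gives
$$
\begin{aligned}
P(X+Y\le z)&\ \ge\ P(X\le x,\ Y\le z-x)\\
&\ =\ F(x)+G(z-x)-1+P(X>x,\ Y>z-x).
\end{aligned}\tag{1}
$$
Hence $P(X+Y\le z)\ge\tau(z)$. Taking left limits gives $P(X+Y<z)\ge\tau(z-)$.

For $0<u<1$, the quantile function $F^{-1}(u)=\inf\{x:F(x)\ge u\}$ satisfies
$$
F^{-1}(u)\le x\iff u\le F(x).\tag{2}
$$

**Definition 1.** Let $s\in[0,1]$, let $U$ be uniform on $(0,1)$, and put
$$
V=\begin{cases}U,&U\le s,\\ 1+s-U,&U>s.\end{cases}
$$
Then $V$ is also uniform, so the joint distribution function $C_s$ of $(U,V)$ is a copula. The phrase *under $C_s$* refers to the coupling $X=F^{-1}(U)$, $Y=G^{-1}(V)$.

By (2), $X\le x$ means $F(x)\ge U$, and $Y\le y$ means $G(y)\ge V$. So under $C_s$, whenever $U>s$, $X\le x$ and $Y\le y$, we have
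$$
F(x)+G(y)-1\ \ge\ s+\bigl(F(x)-U\bigr)\ \ge\ s.\tag{3}
$$

## 3 Sharpness and achievability

A bound is *best possible* if it equals the relevant infimum or supremum. It is *achievable* if some coupling attains it. Every copula defines a coupling, and every coupling we construct comes from a copula, so the results hold equally with "copula" in place of "coupling".

### 3.1 Earlier results

Inequality (1) and the copulas $C_s$ are classical; see Frank et al. (1987). The representation by a single uniform variable appears in Appendix G of ZR as a simulation method. Parts (i) and (ii) of Theorem 3 below go back to Makarov, Rüschendorf and Frank et al. Pinelis (2019) also constructs an explicit optimizer for the problem in part (i).

Part (iv) and the equivalence of (b) and (c) in part (iii) are due to ZR. We keep two of their observations: atoms produce only countably many exceptional values of $U$, and continuity of $F$ at a maximizer prevents a jump of $\tau$.

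Extracting information from equality in (1) is an instance of complementary slackness. The resulting barriers, which no mass can cross, are familiar from couplings of stochastically ordered laws (Arnold, Molchanov and Ziegel 2020; Nutz and Wang 2022). In that setting, Proposition 2 of Côté and Wang (2026) states that the comonotone coupling maximizes the probability of strict inequality among ordered couplings. This contains the equivalence of (b) and (c) when $\tau(z)=0$.

None of these results is assumed below. What we add is criterion (a) and the short proof that it permits.

### 3.2 When are the lower bounds achieved?

**Definition 2.** Fix $z\in\mathbb R$, and write $t^*=\tau(z-)$ and $t=\tau(z)$. Let $A$ be the countable set of atoms of $F$. The *contact set* and its *non-atomic mass* are
$$
M=\{x\in\mathbb R: F(x)+G(z-x)-1=t\},\qquad d=P(X\in M\setminus A).
$$
The set $M$ is Borel and may be empty. The number $d$ depends only on $F$, $G$ and $z$.

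**Theorem 3 (Lower bounds).** *For arbitrary $F$, $G$ and $z$:*

*(i) $\min P(X+Y<z)=t^*$, and the minimum is attained under $C_{t^*}$.*

*(ii) $\inf P(X+Y\le z)=t$.*

*(iii) The following are equivalent:*

- *(a) $d=0$;*
- *(b) $P(X+Y\le z)=t$ under $C_t$;*
- *(c) $P(X+Y\le z)=t$ for some coupling.*

*(iv) These conditions hold if $t^*<t$, or if at least one of $F,G$ is discrete. In particular, if the bound $t$ is not achievable, then $\tau(z-)=\tau(z)$.*

*Proof.* Section 2 showed that $t^*$ and $t$ are valid lower bounds.

**(i)** Work under $C_{t^*}$. Suppose that $U>t^*$ and $X+Y<z$, and choose a rational $q$ with $X<q<z-Y$. Then
$$
F(q)+G(Y)-1\le\tau(q+Y)\le t^*,
$$
so (3) at $(x,y)=(q,Y)$ forces $U=F(q)$. Since $F(\mathbb Q)$ is countable, this has probability zero. Thus $P(X+Y<z)\le P(U\le t^*)=t^*$.

**(ii)** We may assume $t<1$. Work under $C_s$ with $t<s\le1$. If $U>s$ and $X+Y\le z$, then (3) at $(x,y)=(X,z-X)$ gives $t\ge s$, which is false. Thus $P(X+Y\le z)\le s$. Now let $s\downarrow t$.

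**(iii), (a) ⇒ (b).** Work under $C_t$. If $U>t$ and $X+Y\le z$, the same use of (3) gives $X\in M$ and $U=F(X)$. So either $X\in M\setminus A$, or $U$ lies in the countable set $F(A)$. Thus $P(X+Y\le z)\le t+d$, which proves (b) when $d=0$.

**(b) ⇒ (c)** is immediate.

**(c) ⇒ (a).** Take a coupling with $P(X+Y\le z)=t$. For $x\in M$, (1) reads
$$
t\ \ge\ P(X\le x,\ Y\le z-x)\ =\ t+P(X>x,\ Y>z-x).
$$
So the last probability vanishes, and the event $\{X+Y\le z\}$ agrees almost surely with its subset $\{X\le x,\ Y\le z-x\}$. In particular,
$$
P(X>x,\ X+Y\le z)=0,\qquad P(X>x,\ Y>z-x)=0\qquad(x\in M).\tag{4}
$$
Put $m=\inf M$ and $m_q=\inf\bigl(M\cap[q,\infty)\bigr)$ for $q\in\mathbb Q$, with $\inf\emptyset=\infty$. When $x\ge q$, the inequality $Y>z-q$ implies $Y>z-x$. So letting $x$ tend to these infima along sequences in the respective sets, (4) gives
$$
P(X>m,\ X+Y\le z)=0,\qquad P(X>m_q,\ Y>z-q)=0\qquad(q\in\mathbb Q).
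$$
Discard these countably many null events, and suppose that $X\in M$.

- If $X+Y\le z$, then $m\le X\le m$.
- If $X+Y>z$, choose a rational $q$ with $z-Y<q<X$. Then $m_q\le X\le m_q$.

Hence, almost surely on $\{X\in M\}$, the value of $X$ lies in the fixed countable set $\{m\}\cup\{m_q:q\in\mathbb Q\}$. Each point outside $A$ has probability zero, so $d=0$.

**(iv)** If $d>0$, then $F$ is continuous at some $x\in M$. As $\varepsilon\downarrow0$,
$$
\tau(z-\varepsilon)\ge F(x-\varepsilon)+G(z-x)-1\longrightarrow t,
$$
so $t^*=t$. If $F$ is discrete, then $d\le P(X\notin A)=0$. The case of discrete $G$ follows because (c) is symmetric in the two marginals. ∎

### 3.3 The upper bounds

For $s\in[0,1]$, let $C^s$ be the copula of $(1-U,1-V)$, where $(U,V)$ has copula $C_{1-s}$. It is carried by the segment $u+v=s$ and by the diagonal from $(s,s)$ to $(1,1)$. Write $r^*=\rho(z-)$, $r=\rho(z)$ and
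$$
M'=\{x:F(x-)+G((z-x)-)=r^*\}.
$$

**Theorem 4 (Upper bounds).** *For arbitrary $F$, $G$ and $z$:*

*(i) $\max P(X+Y\le z)=r$, and the maximum is attained under $C^{r}$.*

*(ii) $\sup P(X+Y<z)=r^*$.*

*(iii) Some coupling attains the supremum in (ii) if and only if $C^{r^*}$ does, if and only if $P(X\in M'\setminus A)=0$.*

*(iv) These conditions hold if $r^*<r$, or if at least one of $F,G$ is discrete.*

*Proof.* We apply Theorem 3 to $(-X,-Y)$ at the point $-z$, marking the objects of this reflected problem with hats. We have $\hat F(-x)=1-F(x-)$. Also $-\hat F^{-1}(u)=F^{-1}((1-u)+)$, which equals $F^{-1}(1-u)$ for all but countably many $u$. The same holds for $G$. So coupling $(-X,-Y)$ by $C_{1-s}$ is the same as coupling $(X,Y)$ by $C^s$, and
$$
1-\hat\tau(-w)=\inf_{x+y=w}\{F(x-)+G(y-)\}.
$$
Taking the infimum over $w>z$ and using the right-continuity of $F$ and $G$ gives
$$
1-\hat\tau((-z)-)=\inf_{x+y=z}\ \inf_{\varepsilon>0}\{F((x+\varepsilon)-)+G((y+\varepsilon)-)\}=r.
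$$
Theorem 3(i) now gives (i). Since (i) holds at every point, exchanging two suprema gives (ii):
$$
\sup P(X+Y<z)=\sup_{w<z}\ \sup P(X+Y\le w)=\rho(z-).
$$
By Theorem 3(ii), it follows that $\hat\tau(-z)=1-r^*$. Hence $\hat M=-M'$ and $\hat A=-A$, and (iii) and (iv) are the corresponding parts of Theorem 3. ∎

This completes the proof of ZR's main theorem.

### 3.4 The interval criterion

In our notation, Theorem 21 of ZR asserts that $t$ fails to be achievable exactly when the following condition holds.

> **(I)** Some point has a neighborhood $N\subseteq M$ such that $F(N)$ contains a nonempty open interval.

To compare (I) with Theorem 3, we compute the amount by which $C_t$ misses the bound. Let $\lambda$ denote Lebesgue measure.

**Proposition 5.** *We have $d=\lambda(F(M))$, and $P(X+Y\le z)=t+d$ under $C_t$.*

*Proof.* Work under $C_t$. If $U<t$, there is an $x$ with $F(x)+G(z-x)-1>U$. Both $F(x)$ and $G(z-x)$ then exceed $U=V$, so $X+Y\le z$ by (2). It therefore suffices to show that, up to null sets,
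$$
\{U>t,\ X+Y\le z\}\subseteq\{X\in M\setminus A\}\subseteq\{U\in F(M)\}\subseteq\{U>t,\ X+Y\le z\}.
$$
This also shows that $F(M)$ is Lebesgue measurable.

The first inclusion was shown in the proof of (a) ⇒ (b). The second holds because $F(X-)\le U\le F(X)$, by (2). For the third, let $U=F(x)$ with $x\in M$. Then $U=1+t-G(z-x)\ge t$. Unless $U=t$, it follows that $V=G(z-x)$, and (2) gives $X\le x$ and $Y\le z-x$. ∎

So the bound is unachievable exactly when $F(M)$ has positive measure, whether or not it contains an interval.

**Corollary 6.** *Condition (I) implies that $t$ is not achievable. The converse holds if all but countably many points of $M$ are interior points of $M$.*

*Proof.* Condition (I) gives $d=\lambda(F(M))>0$. Conversely, suppose that $d>0$ and that $M$ is as stated. Then some open interval $N\subseteq M$ has $P(X\in N)>0$. On $N$ we have $F(x)=1+t-G(z-x)$, where the left side is right-continuous in $x$ and the right side is left-continuous. So $F$ is continuous and non-constant on $N$, which gives (I). ∎

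### 3.5 Examples

**Example 7.** Let both marginals be uniform on $[0,1]$, and let $z=1$. Then $t=0$, $M=\mathbb R$ and $d=1$. The infimum of $P(X+Y\le1)$ is $0$ and is not achieved, while $C_0$ gives the value $1$.

Here $\tau$ and $\rho$ are the uniform distribution functions on $[1,2]$ and $[0,1]$. Since $E(X+Y)=1$, neither is the distribution function of $X+Y$ under any coupling. Thus neither bound need be uniformly sharp, that is, achieved at all $z$ by a single coupling.

**Example 8 (Condition (I) is not necessary).** Let $K\subset[0,1]$ be a closed, nowhere dense set of measure $1/2$ containing $0$ and $1$, such as the Smith–Volterra–Cantor set. Let $F$ be uniform on $[0,1]$, and let
$$
G(y)=y-\tfrac12\operatorname{dist}(1-y,K),\qquad 0\le y\le1.
$$
Then $G(0)=0$ and $G(1)=1$. The distance function is $1$-Lipschitz, so $G$ defines a distribution on $[0,1]$ with density between $1/2$ and $3/2$. At $z=1$,
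$$
F(x)+G(1-x)-1=\begin{cases}-\tfrac12\operatorname{dist}(x,K),&0\le x\le1,\\ 0,&\text{otherwise.}\end{cases}
$$
Hence $t=0$, $F(M)=K$ and $d=1/2$. By Theorem 3, no coupling achieves the bound. Yet (I) fails, because $K$ contains no interval.

## 4 Differences and individual treatment effects

Let $Y_1$ and $Y_0$ be potential outcomes with distribution functions $F_1$ and $F_0$, as identified by a randomized experiment. Let $\Delta=Y_1-Y_0$ be the individual treatment effect. Fix $\delta\in\mathbb R$ and put
$$
h(y)=F_1(y)-F_0((y-\delta)-).
$$
The formulas below are ZR's corrected form of the bounds of Fan and Park (2010). Theorem 3 adds the exact condition for achievability.

**Corollary 9.** *Over all couplings of $F_1$ and $F_0$,*
$$
\inf P(\Delta\le\delta)=\sup_y h(y),
$$
$$
\max P(\Delta\le\delta)=1+\inf_y h(y)=1+\inf_y\{F_1(y)-F_0(y-\delta)\}.
$$
*The lower bound is achievable if and only if the set of maximizers of $h$ carries no non-atomic mass of $Y_1$. This is always the case if either potential outcome is discrete.*

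*Proof.* Take $X=Y_1$, $Y=-Y_0$ and $z=\delta$, so that $F(y)+G(z-y)-1=h(y)$, and apply Theorems 3 and 4. The two expressions for the maximum agree because
$$
\inf h\ \le\ h(y+)=F_1(y)-F_0(y-\delta)\ \le\ h(y)
$$
for every $y$. ∎

## Appendix A. Table of corresponding statements

| Statement in ZR | Content | In this paper |
|---|---|---|
| Theorems 23 and 24 | Main theorem, lower and upper bounds | Theorems 3 and 4 |
| Theorem 10, quoted from Frank et al. | The two bounds that are always achieved | Theorems 3(i) and 4(i) |
| Theorem 13 | The lower bound is best possible | Theorem 3(ii) |
| Theorem 15 | $C_t$ achieves it if a marginal is discrete | Theorem 3(iv) |
| Theorem 17 and Corollary 18 | If $C_t$ fails, every copula fails | Theorem 3(iii) |
| Theorem 19 | $C_t$ achieves it at a jump of $\tau$ | Theorem 3(iv) |
| Theorem 21, "if" | (I) implies non-achievability | Corollary 6 |
| Theorem 21, "only if" | Non-achievability implies (I) | False by Example 8; replaced by Theorem 3(iii) |
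| Theorem 22 | Summary of sharpness | Theorems 3 and 4, Example 7 |
| Theorems 25, 27 and 29 | Differences and treatment effects | Corollary 9 |
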